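# JJT-REGULARITY OF MULTIPLIERS EMBEDDINGS: A SHARP THEOREM AND AN EMBEDDING WITHOUT EXCEPTIONAL POINTS

Claude

*Autonomous unpublished manuscript*

We study the Jongen–Jonker–Twilt (JJT) regularity of multipliers embeddings of a nonlinear program $P$ with $C^3$ data, $n$ variables, $m$ equalities and $s$ inequalities. For the embedding of Bouza Allende and Guddat, generic regularity was known for $m>1$, away from the points at which a certain multiplier takes an exceptional value. We remove the first hypothesis and determine, for generic data and $0<t<1$, exactly which excluded points are irregular. It follows that this embedding is generically regular on $(0,1)$ if and only if $s=0$ or $m>n$. We then prove that an embedding based on the proximal augmented Lagrangian is regular on the closed interval $[0,1]$, for all $n,m,s$ and an open and dense set of problems, with finitely many singularities. For these problems, the path from the starting point leads either to a nondegenerate Karush–Kuhn–Tucker point of $P$ restricted to a given ball, or to an infeasible stationary point of the constraint violation on that ball.

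*Keywords:* Jongen–Jonker–Twilt regularity, multipliers method, embedding, path-following

*Classification:* 90C31, 49M30

## 1. INTRODUCTION

We are concerned with the program

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\ge 0\},$$

where $n\ge1$, $m,s\ge0$, and $f$, $h=(h_1,\dots,h_m)$, $g=(g_1,\dots,g_s)$ are of class $C^3$. An embedding assigns to $P$ a family of problems indexed by $t\in[0,1]$, which joins a trivial problem to $P$. One then tries to follow the solutions from $t=0$ to $t=1$. The local structure required by path-following is available when every generalized critical point has one of the five types of Jongen, Jonker and Twilt [11]. Such a family is called JJT-regular. Regularity is generic among all one-parametric problems, but an embedding produces very special ones. Hence each embedding needs its own genericity theorem, in the space of the original data.

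Theorems of this kind were given by Gómez for interior and penalty embeddings [5, 6]; see also [9] for a modified standard embedding. Embeddings for the multipliers method were introduced by Dentcheva et al. [4], and their genericity was studied for equality constraints in [1]. The closest work is that of Bouza Allende and Guddat [2], who proposed a multipliers embedding $\Phi$ that also admits inequalities. Their perturbation and genericity theorems [2, Theorems 4.5 and 4.8] concern $t<1$ and rest on two hypotheses:

- **(A1)** $m>1$.
- **(A2)** The multiplier $\delta$ of the compactifying constraint differs from $1-t$.

(In [2], (A2) is written $1-t+\delta\neq0$, with the opposite sign for $\delta$.) For almost every quadratic perturbation of $f$ and affine perturbation of $(h,g)$, they obtain Types 1–4 at the points not excluded by (A2).

We improve these theorems in two steps.

First, we find their sharp form for the same embedding on $0<t<1$ (Theorems 4.4 and 4.5). Hypothesis (A1) is unnecessary, and the quadratic perturbation can be a multiple of $\|x\|^2$. Generically, the points violating (A2) are all regular if $s=0$, all but a discrete set are regular if $s=1$, and none is regular if $s\ge2$. If $s\ge1$ and $m\le n$, irregular points occur for an open set of problems. Thus no unconditional theorem holds for $\Phi$.

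Second, we prove an unconditional theorem for another multipliers embedding $\Psi$ (Theorem 4.7). It is regular on all of $[0,1]$ for an open and dense set of problems. Its only singularities are then finitely many points of Types 2 and 3. On $[0,1)$ it is regular for *every* problem, if the starting point and one weight are chosen outside a null set. Moreover, regularity implies that $t\to1$ along the path from the starting point, and we identify where this path leads (Theorem 4.8).

The objective function of $\Psi$ is not new. It is the saddle function of Rockafellar's proximal method of multipliers [14], written with slack variables, and Potschka and Bock [13] use such subproblems in a sequential homotopy method. Our contribution is its singularity theory. The use of Sard's theorem follows the scheme of [2, 7]. The random starting point comes from probability-one homotopies [3, 17], and the manifold of stationary points goes back to Kojima and Hirabayashi [12].

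Section 2 collects the tools. Section 3 describes the two embeddings and their elementary properties. The main results are proved in Section 4.

## 2. PRELIMINARIES AND NOTATION

### Notation

Fix $p>0$ and let $B=\{x\mid \|x\|^2\le p\}$. We write $P^B$ for $P$ with the additional constraint $p-\|x\|^2\ge0$. If $M$ lies in the interior of $B$, this constraint has no effect. We put

$$\varphi=(h,g),\qquad \tau=1-t,\qquad \sigma=t/\tau .$$

Problems are identified with elements of $C^3(\mathbb R^n,\mathbb R^{1+m+s})$, which carries the strong topology [10]. A set is *generic* if it contains a countable intersection of open and dense sets.

For $q=(a,b,C,d)\in\mathbb R\times\mathbb R^n\times\mathbb R^{(m+s)\times n}\times\mathbb R^{m+s}$, let $P_q$ be the problem with data

$$f(x)+a\|x\|^2+b^Tx,\qquad \varphi(x)+Cx+d .$$

When $q$ is a parameter, $f$ and $\varphi$ denote these perturbed functions. Adding $\eta^T$ to the $i$th row of $C$ and $-\eta^Tx$ to $d_i$ changes $\nabla\varphi_i(x)$ by $\eta$ and leaves $\varphi(x)$ unchanged. We call this a *tilt* of $\varphi_i$ at $x$.

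The properties studied below depend only on the data and their first three derivatives on $B$. So openness can be checked with sequences converging in $C^3(B)$. A property that holds for $P_q$, for every $P$ and almost every $q$, is dense: multiply a small perturbation by a cut-off function equal to one near $B$.

### JJT-regularity

Consider $\min F(y,t)$ subject to $H_i(y,t)=0$ and $G_j(y,t)\ge0$, with $C^3$ data. A feasible point is a *generalized critical (g.c.) point* if $\nabla_yF$ and the gradients of the active constraints are linearly dependent. It is a *critical point* if, in addition, the latter gradients are independent (LICQ). For a set $J$ of inequality indices put

$$L_J(\omega,t)=F-\sum_i\alpha_iH_i-\sum_{j\in J}\nu_jG_j,\qquad \omega=(y,\alpha,\nu_J),\qquad \mathcal M_J=\nabla^2_\omega L_J .$$

A critical point with active set $J$ solves $\nabla_\omega L_J=0$ with unique multipliers. It is *stationary* if $\nu_J\ge0$. Let $J_+=\{j\in J\mid\nu_j\ne0\}$. Under LICQ, $\mathcal M_J$ has the same nullity as $\nabla_y^2L_J$ restricted to the tangent space. The types [8, 11] can therefore be stated as follows.

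*Type 1 (nondegenerate).* LICQ holds, $J_+=J$, and $\mathcal M_J$ is nonsingular.

*Type 2.* LICQ holds, $J\setminus J_+=\{j\}$, and $\mathcal M_J$, $\mathcal M_{J_+}$ are nonsingular. The function $G_j$ has nonzero $t$-derivative along the solution curve of $\nabla_\omega L_{J_+}=0$.

*Type 3.* LICQ holds, $J_+=J$, and $\ker\mathcal M_J$ is spanned by a vector $e\neq0$ with
$$e^T\partial_t\nabla_\omega L_J\ne0,\qquad D^3_\omega L_J[e,e,e]\ne0 .$$

*Type 4.* There are $\ell\le\dim y$ active constraints, equalities included, and their gradients have rank $\ell-1$. Let $\Lambda$ be the nontrivial combination of these constraints with $\nabla_y\Lambda=0$ at the point; it is unique up to a factor. Every active inequality has a nonzero coefficient in $\Lambda$, and $\partial_t\Lambda\ne0$. If the columns of $W$ form a basis of the space orthogonal to the active gradients, then $A=W^T\nabla_y^2\Lambda\,W$ is nonsingular, and $v^TA^{-1}v\ne0$ for $v=W^T\nabla_yF$.

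At a point of *Type 5*, LICQ fails and $\ell=\dim y+1$. This type will not occur. A problem is *regular* on an interval if all its g.c. points with $t$ in that interval are of Types 1–5. Points of Types 2–5 are called *singular*.

We use the following local structure [8, 11]. Near a point of Type 1 or 3, the g.c. points form a $C^2$ curve with constant active set, parametrized by $t$ in the case of Type 1. Near a point of Type 2 they consist of the curve $\nabla_\omega L_J=0$, on which $\nu_j$ has a simple zero, and the half of the curve $\nabla_\omega L_{J_+}=0$ on which $G_j\ge0$. In all three cases the other nearby g.c. points are of Type 1.

**Lemma 2.1.** (Sard [15]; see also [10].) Let $\pi:Z\to\mathbb R^N$ be a $C^1$ map on a second countable manifold. If $\dim Z<N$, then $\pi(Z)$ is null. If $\dim Z=N$, then $\pi$ maps null sets to null sets and its critical values form a null set. The critical values also form a null set if $\dim Z=N+1$ and $Z$, $\pi$ are $C^2$.

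In particular, suppose that a $C^1$ system has a surjective derivative, with respect to unknowns and parameters, at each of its solutions. If it is square, then for almost every parameter its Jacobian in the unknowns is nonsingular at all solutions. If it is overdetermined, then for almost every parameter it has no solution.

We shall check surjectivity by listing groups of equations. With each group we name variables in which its derivative is onto and on which the earlier groups do not depend.

The next lemma is the local part of the openness theorem in [11]. We prove it in the form needed here.

**Lemma 2.2.** Let $(y_i,t_i)\to(\bar y,\bar t)$ be g.c. points of a sequence of one-parametric problems. Suppose that the data and their derivatives up to order three at $(y_i,t_i)$ converge to those of a limit problem at $(\bar y,\bar t)$. Then $(\bar y,\bar t)$ is a g.c. point. If it is of Type 1, 2, 3 or 4, then for large $i$ the point $(y_i,t_i)$ is of the same type or of Type 1.

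*Proof.* Feasibility and linear dependence pass to the limit. The active sets satisfy $J_i\subset J$ for large $i$. For Types 1–3, LICQ persists and the multipliers converge, so $J_+\subset J_i$. The nonsingularity and nonvanishing conditions persist as well, and the nullity cannot increase. This gives the assertion.

For Type 4, take a normalized linear relation at $(y_i,t_i)$, with coefficient $\beta_i$ for $\nabla_yF$, and with $\beta_i=0$ if LICQ fails. Since $v\ne0$, we have $\beta_i\to0$. Along subsequences, the other coefficients tend to those of a nonzero multiple of $\Lambda$. Hence $J_i=J$, and all inequality coefficients are nonzero.

If LICQ fails at $(y_i,t_i)$, the conditions of Type 4 persist. Otherwise the tangent space has dimension $\dim y-\ell$ and is orthogonal to $\nabla_yF$. These spaces therefore converge to $\{W\eta\mid v^T\eta=0\}$. On this limit $\nabla_y^2\Lambda$ is nondegenerate, because $v^TA^{-1}v\ne0$. Since $\beta_i\nabla_y^2L_J$ tends to a nonzero multiple of $\nabla^2_y\Lambda$, the point is of Type 1. $\square$

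The following is a variant of a classical fact, cf. [16].

**Lemma 2.3.** For almost every $(C,d)$ the following holds.

**(LI)** At each $x$, those of the functions $\varphi_1,\dots,\varphi_{m+s},\ p-\|x\|^2$ that vanish have linearly independent gradients.

*Proof.* A nontrivial relation involves a nonempty set $I$ of functions $\varphi_i$. Normalize the coefficient of some $i_0\in I$ to one. The relation determines the $i_0$th row of $C$, and the equations $\varphi_i(x)=0$ then determine $d_I$. Thus $n+|I|$ parameters are $C^1$ functions of the other parameters and of $n+|I|-1$ variables, namely $x$ and the remaining coefficients. If the ball takes part, there is one more coefficient, but $x$ lies on a sphere. Apply Lemma 2.1 to the finitely many cases. $\square$

### The multipliers method

For constraints $k(\xi)=0$, the method minimizes $f-u^Tk+\rho\|k\|^2$ in $\xi$ and then corrects $u$ by a multiple of $-k(\xi)$. Its proximal version [14] adds a quadratic term centred at the current iterate. In a multipliers embedding $u$ is a variable, and the path starts at a saddle point of the objective [2, 4]. The definitions above apply unchanged, since they do not distinguish minimized from maximized variables.

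## 3. TWO EMBEDDINGS FOR THE MULTIPLIERS METHOD

### The embedding of Bouza Allende and Guddat

Let $\chi\ge0$ be any $C^3$ function with zero set $[0,\infty)$. The choice in the main theorems of [2] is $\chi(\varsigma)=e^{1/\varsigma}$ for $\varsigma<0$. Put $c=(h,\chi(g_1),\dots,\chi(g_s))$ and $y=(x,u,z)$, where $u=(\lambda,\mu)$ and $z$ belong to $\mathbb R^{m+s}$. The embedding is

$$\Phi(P)(t):\quad \min\Big\{t\big[f(x)-u^Tc(x)\big]+\tau\big(\|x\|^2-\|u\|^2\big)+\|z\|^2\ \Big|\ tc(x)+\tau z=0,\ \ p-\|y\|^2\ge0\Big\}.$$

Let $0<t<1$. Denote the multipliers by $\alpha$ and $\delta$, with $\delta=0$ if the inequality is inactive. Feasibility gives $z=-\sigma c$, and critical points satisfy

$$t\nabla f-tDc^T(u+\alpha)+2(\tau+\delta)x=0,\qquad -tc+2(\delta-\tau)u=0,\qquad 2(1+\delta)z-\tau\alpha=0. \tag{1}$$

For a vector $e=(e_x,e_u,e_z,e_\alpha,e_\delta)$ with $e_x=0$, the equation $\mathcal M_Je=0$ is equivalent to

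$$\begin{gathered} e_z=0,\qquad \tau e_\alpha=2e_\delta z,\qquad (\delta-\tau)e_u+e_\delta u=0,\\ tDc^T(e_u+e_\alpha)=2e_\delta x,\qquad u^Te_u=0.\end{gathered} \tag{2}$$

If $J=\emptyset$, the last equation is omitted and $e_\delta=0$.

Let $E(P)$ be the set of points $(x,\lambda,\mu,0,t)$ with $0<t<1$ and

$$x\in M,\qquad \sigma\big(\nabla f(x)-Dh(x)^T\lambda\big)+4x=0,\qquad \|x\|^2+\|\lambda\|^2+\|\mu\|^2=p. \tag{3}$$

Define

$$E_*(P)=\begin{cases}\emptyset, & s=0,\\ E(P)\cap\{\mu=0\}, & s=1,\\ E(P), & s\ge2.\end{cases}$$

**Proposition 3.1.**

(a) $E(P)$ is the set of critical points with $0<t<1$ that violate (A2).

(b) No point of $E_*(P)$ is of Type 1, 2, 3, 4 or 5.

(c) If $s\ge1$ and $m\le n$, then $E_*(P)\neq\emptyset$ for all $P$ in a nonempty open set.

*Proof.* (a) If $\delta=\tau$, the inequality is active, and (1) gives $c=z=\alpha=0$. So $x\in M$. Since $\chi'=0$ on $[0,\infty)$, we have $Dc^Tu=Dh^T\lambda$, and (3) follows. Conversely, a point of $E(P)$ solves (1) with $\alpha=0$ and $\delta=\tau$. LICQ holds there, because $z=0$ and $y\ne0$.

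(b) Choose $e_\mu\ne0$ with $\mu^Te_\mu=0$, and let all other components of $e$ vanish. Then (2) holds, and $e^T\partial_t\nabla_\omega L_J=e_u^T(2u-c)=0$. This excludes Types 1, 2 and 3. LICQ excludes Types 4 and 5.

(c) Let $\iota$ denote the first unit vector, and take $g_j\equiv1$. Consider the square system

$$\sigma(\nabla f-Dh^T\lambda)+4x=0,\qquad h(x)=0,\qquad \|x\|^2+\|\lambda\|^2=p \tag{4}$$

in $(x,\lambda,\sigma)$.

If $m=0$, take $f=-4\sqrt p\,x_1$. The first equation gives $x=\sigma\sqrt p\,\iota$.

If $m\ge1$, take $f=0$, $h_1=x_1-\beta$ with $\beta=\sqrt{p/17}$, and $h_i=x_i$ for $2\le i\le m$. The first two equations give $x=\beta\iota$ and $\lambda=4\beta\iota/\sigma$.

In both cases these equations have a nonsingular Jacobian in $(x,\lambda)$. Along their solution, $\|x\|^2+\|\lambda\|^2-p$ has a simple zero at $\sigma=1$. By the implicit function theorem, all nearby problems have a solution of (4) with $g(x)>0$. Together with $\mu=0$ it gives a point of $E_*(P)$. $\square$

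**Remark 3.2.** It is suggested in [2, Remark 4.4] that a point violating (A2) yields a g.c. point of $P$. This need not be so. In the example with $m=0$, the problem $P$ has no g.c. point at all, while $E(P)$ contains the points with $x=\sigma\sqrt p\,\iota$ and $\|\mu\|^2=(1-\sigma^2)p$ for $0<\sigma\le1$. There is also a difficulty at $t=1$. If $s\ge1$, every feasible point of $\Phi(P)(1)$ is a g.c. point, because the gradient of $\chi(g_1)$ vanishes there.

### The proximal embedding

We now treat the inequalities by slack variables. Put

$$\xi=(x,r),\qquad k(\xi)=(h(x),\,g(x)-r),\qquad X=\{\xi\mid p-\|x\|^2\ge0,\ r\ge0\}.$$

The parameters $\rho$, $\gamma$, $\xi^0=(x^0,r^0)$ and $u^0=(\lambda^0,\mu^0)$ are *admissible* if $\rho>0$, $\gamma>0$, $0<\|x^0\|^2<p$ and $r^0>0$. For such parameters define

$$\Psi(P)(t):\qquad \min_{\xi\in X}\ \sup_{u\in\mathbb R^{m+s}}K(\xi,u,t),$$

$$K(\xi,u,t)=t\big[f(x)-u^Tk(\xi)+\rho\|k(\xi)\|^2\big]+\tau\big[\gamma\|\xi-\xi^0\|^2-\|u-u^0\|^2\big].$$

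Its g.c. points are those of $K$ on $X\times\mathbb R^{m+s}$. LICQ holds at every feasible point, so Types 4 and 5 cannot occur. Let $\delta$ and $\nu$ be the multipliers of the ball and of $r\ge0$, extended by zero to inactive constraints. With $\hat u=(\hat\lambda,\hat\mu)=u-2\rho k$, the critical point equations are

$$\begin{aligned} t(\nabla f-D\varphi^T\hat u)+2\tau\gamma(x-x^0)+2\delta x&=0,\\ t\hat\mu+2\tau\gamma(r-r^0)-\nu&=0,\\ -tk-2\tau(u-u^0)&=0.\end{aligned} \tag{5}$$

For $0<t<1$ the last equation is the multiplier update $u=u^0-\sigma k/2$. With $\varepsilon=1/\sigma$, it gives

$$\frac{4}{t\sigma}\max_uK=V_\varepsilon(\xi):=\|k\|^2+4\varepsilon\big(f-(u^0)^Tk+\rho\|k\|^2\big)+4\gamma\varepsilon^2\|\xi-\xi^0\|^2. \tag{6}$$

Since $\nabla_u^2K=-2\tau I$, we may eliminate $u$ by a Schur complement. Thus $(\xi,u^0-\sigma k/2,t)$ is critical, stationary or nondegenerate exactly when $\xi$ has the same property for $V_\varepsilon$ on $X$.

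At a stationary point of $V_0=\|k\|^2$ on $X$ we have $r=\max(g,0)$, and $x$ is a Karush–Kuhn–Tucker (KKT) point of

$$\min\{\|h(x)\|^2+\|\min(g(x),0)\|^2\mid x\in B\}.$$

A KKT point of this problem that lies outside $M$ is called an *infeasible stationary point*.

**Proposition 3.3.**

(a) All g.c. points of $\Psi(P)$ with $t=0$ are of Type 1. The only stationary one is the saddle point $(\xi^0,u^0)$.

(b) $\Psi(P)(1)$ is equivalent to $P^B$. Its g.c. points are the points $(x,g(x),u)$ such that $x\in M\cap B$ and $u$ consists of Lagrange multipliers of $h,g$ for $P^B$ at $x$, with no sign restriction. Stationary points correspond to KKT points, and points of Type 1 to nondegenerate critical points.

(c) At every g.c. point, $0\le r_j\le\max(g_j(x),r_j^0)+|\mu^0_j|/(2\rho)$. In particular, the g.c. points with $0\le t\le T<1$ form a compact set.

*Proof.* (a) At $t=0$ the problem separates and $u=u^0$. Either $r_j=r_j^0$, or $r_j=0$ and $\nu_j=-2\gamma r^0_j<0$. Either $x=x^0$, or $x=\pm\sqrt p\,x^0/\|x^0\|$ and $\gamma+\delta=\pm\gamma\|x^0\|/\sqrt p$. In the latter case $\delta<0$, and the $x$-Hessian $2(\gamma+\delta)I$ is nonsingular.

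(b) The supremum of $K(\xi,\cdot,1)$ is $f(x)$ if $k(\xi)=0$, and $+\infty$ otherwise. At $t=1$, system (5) becomes $k=0$, $\mu=\nu$ and $\nabla f-D\varphi^Tu+2\delta x=0$.

For $e\in\ker\mathcal M_J$, the $u$-rows give $Dk\,e_\xi=0$. So $e_r=Dg\,e_x$, and the penalty term drops out of the other rows. The $r$-rows give $e_\mu=e_\nu$, with zeros at the inactive indices. What remains is the kernel equation of the corresponding matrix for $P^B$.

(c) If $r_j>0$ and $t<1$, then $\nu_j=0$, and (5) gives

$$(\beta_1+\beta_2)r_j=\beta_1g_j+\beta_2r^0_j-t\mu^0_j,\qquad \beta_1=t(2\rho+\sigma/2),\quad\beta_2=2\tau\gamma.$$

The bound follows. At $t=1$ we have $r=g(x)$. For $t\le T$, the update formula bounds $u$. $\square$

## 4. MAIN RESULTS

We start with a transversality lemma that serves both embeddings. Consider one-parametric problems on $0<t<1$ in the variables $y=(x,\zeta)$, $x\in\mathbb R^n$, with objective

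$$F^0(y,t,\theta)+\kappa(t)\big(a\|x\|^2+b^Tx\big),\qquad\kappa>0 .$$

The constraints depend on $(y,t,\theta)$, where $\theta\in\mathbb R^N$, and all functions are $C^3$. Let $R_J(\omega,t,\theta)$ consist of the components of $\nabla_\omega L_J$ other than $\nabla_xL_J$. It does not depend on $(a,b)$.

**Lemma 4.1.** For almost every $(a,b,\theta)$, a critical point with active set $J$ is of Type 1, 2 or 3 whenever it satisfies both of the following conditions.

**(K)** Neither $\mathcal M_J$ nor $\mathcal M_{J_+}$ has a kernel vector $e\ne0$ with $e_x=0$.

**(T)** If $I=J\setminus J_+\ne\emptyset$, the derivative of $(R_J,\nu_I)$ with respect to $(\omega,t,\theta)$ is onto.

*Proof.* Fix $J$, and let $\bar N=1+n+N$ be the number of parameters. As $\mathcal M_J$ is symmetric, (K) for $\mathcal M_J$ says that $D_\omega R_J$ is onto. The solutions $(\omega,t,\theta)$ of $R_J=0$ with this property form a $C^2$ manifold $Y$ of dimension $\bar N$.

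The equation $\nabla_xL_J=0$ determines $b+2ax$ as a $C^2$ function on $Y$. So the solutions $(\omega,t,a,b,\theta)$ of $\nabla_\omega L_J=0$ lying over $Y$ form a $C^2$ manifold $Z\cong Y\times\mathbb R$, where the last coordinate is $a$. Along a line $\{\text{point}\}\times\mathbb R$, the matrix $\mathcal M_J$ is a constant plus $2\kappa a\Pi$, where $\Pi$ is the orthogonal projector onto the $x$-block. Let $\pi:Z\to\mathbb R^{\bar N}$ be the projection onto the parameters.

*Step 1: the rank.* By Lemma 2.1, almost every parameter is a regular value of $\pi$. At the points over such a value, the matrix $[\mathcal M_J,\ \partial_t\nabla_\omega L_J]$ has full row rank. Hence either $\mathcal M_J$ is nonsingular, or its kernel is spanned by one vector $e$ and $e^T\partial_t\nabla_\omega L_J\ne0$.

*Step 2: the cubic term.* Let $Z_1\subset Z$ be the set where $\mathcal M_J$ has nullity one. Near each of its points it is the zero set of the $C^1$ function $\Delta=\det\mathcal M_J$. On $Z_1$, the adjugate of $\mathcal M_J$ is $\beta ee^T$ with $\beta\ne0$. The derivative of $\Delta$ along the line is therefore $2\kappa\beta\|e_x\|^2$, which is nonzero by (K).

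Thus $Z_1$ is a $C^1$ manifold of dimension $\bar N$, and almost every parameter is a regular value of $\pi|_{Z_1}$. Consider a point of $Z_1$ over such a value. The vector with $\omega$-component $e$ and all other components zero is tangent to $Z$ and is annihilated by $D\pi$. So it is not tangent to $Z_1$, which means that

$$0\neq D_\omega\Delta[e]=\beta\,D_\omega^3L_J[e,e,e].$$

By Steps 1 and 2, the points with $J_+=J$ are of Type 1 or 3.

*Step 3: vanishing multipliers.* Fix $\emptyset\ne I\subset J$. Let $Z^I$ be the set of points of $Z$ with $J\setminus J_+=I$ at which (K) and (T) hold. These conditions do not involve $(a,b)$. So $Z^I\cong Y^I\times\mathbb R$ is a manifold, of dimension $\bar N+1-|I|$ by (T). If $|I|\ge2$, its projection is null.

Let $I=\{j\}$, and let $\mathcal M$ be $\mathcal M_J$ or $\mathcal M_{J_+}$. If $(\mathcal M+\mathrm i\Pi)e=0$ for a complex vector $e$, then the imaginary part of $e^*(\mathcal M+\mathrm i\Pi)e$ gives $e_x=0$. Hence $\mathcal Me=0$, and $e=0$ by (K). So $\det\mathcal M$ is a nonzero polynomial in $a$ on each line. By Fubini's theorem it vanishes on a null subset of $Z^I$, whose projection is null. For almost every parameter, both matrices are therefore nonsingular.

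Finally, almost every parameter is a regular value of $\pi|_{Z^I}$. Then the Jacobian of $(\nabla_\omega L_J,\nu_j)$ in $(\omega,t)$ is nonsingular. Suppose that $G_j$ had zero derivative along the curve $\nabla_\omega L_{J_+}=0$. The tangent of this curve, completed by $\dot\nu_j=0$, would lie in the kernel of that Jacobian, which is impossible. So the point is of Type 2.

There are finitely many pairs $(J,I)$, and the lemma follows. $\square$

### The sharp theorem for $\Phi$

**Lemma 4.2.** For every $P$ and almost every $q$, the critical points of $\Phi(P_q)$ with $0<t<1$ that lie outside $E_*(P_q)$ are of Type 1, 2 or 3.

*Proof.* We apply Lemma 4.1 with $\kappa=t$ and $\theta=(C,d)$. By Lemma 2.3 we may assume (LI).

To check (K), let $e$ solve (2). Suppose first that $\delta\ne\tau$, which includes the matrix $\mathcal M_\emptyset$. Multiplying the third equation by $e_u^T$ gives $e_u=0$. Hence $e_y=0$, and LICQ gives $e=0$.

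Now let $\delta=\tau$. Then $J_+=J$, $x\in M$ and $z=0$, and (2) yields

$$e_\alpha=0,\qquad e_\delta u=0,\qquad tDh^Te_\lambda=2e_\delta x .$$

If $u\ne0$, then $e_\delta=0$, and $e_\lambda=0$ by (LI). If $u=0$, then $\|x\|^2=p$, and (LI) again gives $e_\lambda=0$ and $e_\delta=0$. The remaining condition is $\mu^Te_\mu=0$. Outside $E_*$, either $s=0$, or $s=1$ and $\mu\ne0$. So $e=0$.

Condition (T) concerns the case in which the inequality is active and $\delta=0$. Take the last two equations of (1), the equality constraints, and $\delta=0$. They have a nonsingular Jacobian in $(u,z,\alpha,\delta)$, and give $z=-\sigma c$ and $u=-\sigma c/2$. The remaining equation $\|y\|^2=p$ becomes

$$\|x\|^2+\tfrac54\sigma^2\|c(x)\|^2=p .$$

The left side has nonzero $t$-derivative if $c(x)\ne0$. If $c(x)=0$, its $x$-gradient is $2x\ne0$. So (T) holds. $\square$

**Lemma 4.3.** For every $P$ and almost every $q$, the feasible points of $\Phi(P_q)$ with $0<t<1$ at which LICQ fails are of Type 4.

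*Proof.* The gradients of the equalities are independent. So at such a point $\|y\|^2=p$, and $\nabla_y\Lambda=0$ for

$$\Lambda=p-\|y\|^2+\alpha^T(tc+\tau z)$$

with a unique $\alpha$. This gives $u=0$, $\tau\alpha=2z$ and

$$\nabla_xS=0,\qquad S=p,\qquad\text{where }\ S(x,\sigma)=\|x\|^2+\sigma^2\|c(x)\|^2. \tag{7}$$

Here $c(x)\neq0$, since otherwise $x=0$ and $S=0$. Consequently

$$\partial_\sigma S\ne0,\qquad \partial_t\Lambda=-2\tau^{-1}\sigma(1+\sigma)\|c\|^2\ne0 .$$

The number of active constraints is $m+s+1\le\dim y$, and their gradients have rank $m+s$.

Parametrize the manifold $z=-\sigma c(x)$ by $(x,u)$. On it $\Lambda=p-S-\|u\|^2$. Since $\nabla_y\Lambda=0$, in these coordinates

$$A=-\operatorname{diag}(\nabla_x^2S,\ 2I),\qquad v=(tb+v_0,\ -tc),$$

where $v_0$ does not depend on $b$.

We show that $\nabla_x^2S$ is nonsingular for almost every $(C,d)$. Write $\|c\|^2=\sum_i\psi_i(\varphi_i)$, where $\psi_i(\varsigma)$ is $\varsigma^2$ or $\chi(\varsigma)^2$.

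Consider first the solutions of (7) at which some $\psi_i'(\varphi_i(x))\ne0$. A tilt of $\varphi_i$ changes $\nabla_xS$ by $\sigma^2\psi_i'\eta$ and does not change $S$. As $\partial_\sigma S\ne0$, system (7) has a surjective derivative. So for almost every $(C,d)$ its Jacobian determinant in $(x,\sigma)$ is nonzero. This determinant is $\partial_\sigma S\,\det\nabla_x^2S$.

At any other solution, all $\psi_i'(\varphi_i(x))$ vanish, and hence $x=0$. The simple zeros of $\psi_i'$ are countable. For almost every $d$, no $\varphi_i(0)$ is one of them. Then all $\psi_i''(\varphi_i(0))$ vanish too, and $\nabla_x^2S=2I$.

The solutions $(x,\sigma,q)$ of (7) with $\nabla_x^2S$ nonsingular form a manifold of dimension $\dim q$, on which $b$ is a free coordinate. The function $v^TA^{-1}v$ is continuous on this manifold. It is a polynomial in $b$ with nonzero quadratic part $-t^2b^T(\nabla_x^2S)^{-1}b$. By Fubini's theorem its zero set is null, and so is the projection of that set to the parameters. $\square$

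**Theorem 4.4.** (Perturbation theorem for $\Phi$.) Let $n\ge1$, $m,s\ge0$ and $P\in C^3$. For almost every $q$, a g.c. point of $\Phi(P_q)$ with $0<t<1$ is of Type 1, 2, 3 or 4 if and only if it does not belong to $E_*(P_q)$. If $s=1$, then $E_*(P_q)$ is discrete for almost every $q$.

*Proof.* The first assertion follows from Lemmas 4.2 and 4.3 and Proposition 3.1(b). For $s=1$, the points of $E_*$ solve the square system (4). Its derivative is onto: use $(x,\lambda)$ for the last equation, then $d$ for $h=0$, and then $b$ for the first equation. So for almost every $q$ its solutions are isolated. $\square$

**Theorem 4.5.** (Genericity theorem for $\Phi$.) Both conclusions of Theorem 4.4 hold for a generic set of problems. The problems for which $\Phi(P)$ is regular on $(0,1)$ form a generic set if $s=0$ or $m>n$. In all other cases they are not even dense.

*Proof.* For $s=0$ put $\epsilon_P\equiv1$. For $s\ge2$ put

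$$\epsilon_P(y,t)=\|z\|+(p-\|y\|^2)+\|\sigma(\nabla f-Dh^T\lambda)+4x\|,$$

and for $s=1$ add $|\mu|$ to this expression. Among the feasible points, $\epsilon_P$ vanishes exactly on $E_*(P)$.

For $l\ge2$, let $U_l$ be the set of problems whose g.c. points with $1/l\le t\le1-1/l$ and $\epsilon_P\ge1/l$ are all of Types 1–4. It is dense by Theorem 4.4.

Suppose that $P^i\notin U_l$ and $P^i\to P\in U_l$. A subsequence of the offending points converges to a g.c. point of $\Phi(P)$ satisfying the same inequalities. This contradicts Lemma 2.2, so $U_l$ is open. The first conclusion of Theorem 4.4 holds exactly on $\bigcap_lU_l$.

For $s=1$, require also that all solutions of (4) with $1/l\le\sigma\le l$ have a nonsingular Jacobian. This condition is open by compactness, and dense by the proof of Theorem 4.4. It gives the second conclusion.

If $s=0$, then $E_*=\emptyset$. If $m>n$, then $M\cap B=\emptyset$ on an open set, which is dense by Lemma 2.3, and there $E_*=\emptyset$ again. The remaining cases are covered by Proposition 3.1(b) and (c). $\square$

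Since $\bigcap_lU_l$ is a Borel set, Fubini's theorem extends the first conclusion of Theorem 4.4 to the full quadratic perturbations of $f$ used in [2].

### The unconditional theorem for $\Psi$

Fix admissible parameters. Let $\mathcal O$ be the set of problems with the following properties.

- **(O1)** LICQ holds at every feasible point of $P^B$.
- **(O2)** All g.c. points of $\Psi(P)$ with $t=1$ are of Type 1.
- **(O3)** All critical points of $V_0$ on $X$ with $k\ne0$ are nondegenerate.
- **(O4)** All g.c. points of $\Psi(P)$ with $0<t<1$ are of Type 1, 2 or 3.

The variable $u$ can be unbounded as $t\to1$, so a compactness argument alone does not give openness. Conditions (O1) and (O3) control the unbounded branches. We shall use the following consequence of (O1):

$$\begin{gathered}\text{if }\xi\in X,\ k(\xi)=0\text{ and }\bar u\ne0,\text{ then }Dk(\xi)^T\bar u\text{ is not a combination}\\ \text{of the gradients of the constraints of }X\text{ active at }\xi.\end{gathered} \tag{8}$$

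Indeed, the $r$-components of such a relation give $\bar\mu_j=0$ whenever $g_j(x)=r_j>0$. Its $x$-components then contradict (O1).

**Lemma 4.6.** Let $P$ satisfy (O1)–(O3), and let $P^i\to P$ in $C^3(B)$. Let $(\xi_i,u_i,t_i)$ be g.c. points of $\Psi(P^i)$ with $t_i\to1$. Then these points are of Type 1 for large $i$. If $\xi_i\to\bar\xi$ and $k(\bar\xi)=0$, then $(u_i)$ is bounded.

*Proof.* It suffices to argue along subsequences. By Proposition 3.3(c) we may assume that $\xi_i\to\bar\xi\in X$.

Suppose that $k(\bar\xi)=0$. If $\|u_i\|\to\infty$, divide the first two equations of (5) by $\|u_i\|$. The divided multipliers are bounded, because $X$ satisfies LICQ. In the limit we obtain a contradiction with (8). So $(u_i)$ is bounded, and a subsequence of the points converges to a g.c. point with $t=1$. Now apply (O2) and Lemma 2.2.

Suppose that $k(\bar\xi)\neq0$. Then $t_i<1$ for large $i$, and $\xi_i$ is a critical point on $X$ of the function (6) formed with $P^i$ and $\varepsilon_i=(1-t_i)/t_i$. These functions converge to $V_0$ in $C^3$ on compact subsets of $X$. By (O3) and Lemma 2.2, $\xi_i$ is nondegenerate for large $i$. Hence $(\xi_i,u_i,t_i)$ is of Type 1. $\square$

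**Theorem 4.7.** (Perturbation and genericity theorem for $\Psi$.) Let $n\ge1$ and $m,s\ge0$.

(a) For every $P\in C^3$, $\rho>0$ and $u^0$, the problem $\Psi(P)$ is regular on $[0,1)$ for almost every admissible $(\gamma,\xi^0)$.

(b) For all admissible parameters, $\mathcal O$ is open and dense. For every $P\in C^3$ it contains $P_q$ for almost every $q$.

(c) If $P\in\mathcal O$, then $\Psi(P)$ is regular on $[0,1]$. It has finitely many singular points. They are of Type 2 or 3, and none has $t=0$ or $t=1$.

*Proof.* (a) The value $t=0$ is covered by Proposition 3.3(a). For $0<t<1$, apply Lemma 4.1 with $\xi$ in the role of $x$, with no $\theta$, and with

$$\kappa=\tau,\qquad a=\gamma,\qquad b=-2\gamma\xi^0 .$$

The term $\tau\gamma\|\xi^0\|^2$ is irrelevant, and $(\gamma,\xi^0)\mapsto(a,b)$ is a diffeomorphism for $\gamma>0$.

If a kernel vector has $e_\xi=0$, the $u$-rows give $e_u=0$, and LICQ gives $e=0$. This is (K). For (T), use $\xi$ for the active constraints, the vanishing multipliers for their own equations, and $u$ for $\nabla_uK=0$.

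(b) *Almost every $q$.* Property (O1) follows from Lemma 2.3.

For (O4), apply Lemma 4.1 with $\zeta=(r,u)$, $\kappa=t$ and $\theta=(C,d)$. Let $e$ be a kernel vector of $\mathcal M_J$ or $\mathcal M_{J_+}$ with $e_x=0$. The $u$-rows give $e_\lambda=0$ and $e_\mu=\sigma e_r/2$. If the constraint $r_j\ge0$ belongs to the index set, its row gives $e_{r_j}=0$. Otherwise the $r_j$-row reads

$$(2t\rho+2\tau\gamma+t\sigma/2)\,e_{r_j}=0 .$$

So $e_\xi=0$ and $e_u=0$, and (K) follows from LICQ.

For (T), treat the active constraints and the vanishing multipliers as in (a). For the last two equations of (5), use $u$ and $d_g=(d_{m+1},\dots,d_{m+s})$. The Jacobian in these variables is nonsingular. Indeed, after $u$ is eliminated, the coefficient of $d_g$ in the second equation is $-t(2\rho+\sigma/2)I$.

For (O2), fix an active set. Consider the critical point system at $t=1$, either alone or with one extra equation setting an inequality multiplier to zero. Use, in this order:

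1. $\xi$ for the active constraints;
2. that multiplier for the extra equation;
3. $d$ for $k=0$;
4. $\mu$ for the $r$-equations;
5. $b$ for the $x$-equations.

The derivative is onto. Hence, for almost every $q$, the square system has only solutions with nonsingular Jacobian, and the overdetermined systems have none. This is (O2).

For (O3), argue in the same way on the open set $k\ne0$. The first two groups are unchanged. For the $r$-equations $-2(g-r)-\nu=0$, use $d_g$. For the $x$-equations $2D\varphi^Tk+2\delta x=0$, use a tilt of some $\varphi_i$ with $k_i\ne0$.

This proves the statement about $P_q$, and with it the density of $\mathcal O$.

*Openness.* Let $P^i\to P\in\mathcal O$ in $C^3(B)$. By compactness, (O1) holds for large $i$.

Suppose that (O3) fails along a subsequence, at points $\xi_i$. Each slack equals $0$ or the value of the corresponding constraint, so we may assume that $\xi_i\to\bar\xi$. If $k(\bar\xi)\ne0$, this contradicts Lemma 2.2. If $k(\bar\xi)=0$, divide the critical point equation by $\|k^i(\xi_i)\|$ and pass to the limit along a subsequence. This contradicts (8).

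Suppose that (O2) or (O4) fails along a subsequence, at points with $t_i\to\bar t$. Lemma 4.6 excludes $\bar t=1$. If $\bar t<1$, the points are bounded by Proposition 3.3(c) and the update formula. They accumulate at a g.c. point of $\Psi(P)$, which is of Type 1, 2 or 3. This contradicts Lemma 2.2. So $P^i\in\mathcal O$ for large $i$.

(c) Regularity and the statement about the end points follow from (O2), (O4) and Proposition 3.3(a). Lemma 4.6 with $P^i=P$ gives $T<1$ such that all g.c. points with $t>T$ are of Type 1. The g.c. points with $t\le T$ form a compact set. Each has a neighbourhood containing at most one singular point, so the singular points are finite in number. $\square$

We finish by showing what regularity gives for path-following. Let $\Sigma$ be the set of stationary points of $\Psi(P)$ with $0\le t<1$. Let $\Gamma$ be its connected component containing $(\xi^0,u^0,0)$.

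**Theorem 4.8.** Suppose that $\Psi(P)$ is regular on $[0,1)$.

(a) $\Gamma$ is a piecewise $C^2$ curve homeomorphic to $[0,\infty)$, and $t\to1$ along it. Every accumulation point of $x$ as $t\to1$ on $\Gamma$ is a Fritz John point of $P^B$ or an infeasible stationary point.

(b) If $P\in\mathcal O$, then $x$ converges along $\Gamma$. The limit is an infeasible stationary point or a nondegenerate KKT point of $P^B$. In the second case $u$ converges to the Lagrange multipliers, and $\Gamma$ extends to $t=1$ as a curve that is $C^2$ near its end.

*Proof.* (a) Near a stationary point of Type 1 or 3, the multipliers of the active inequalities remain positive. So $\Sigma$ is locally the curve of g.c. points. Near a stationary point of Type 2, $\Sigma$ consists of the two half curves $\nu_j\ge0$ and $G_j\ge0$ of Section 2, joined at that point. Thus $\Sigma$ is a one-dimensional manifold with boundary.

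By Proposition 3.3(a), its only boundary point is $(\xi^0,u^0,0)$. Hence $\Gamma$ is homeomorphic to $[0,\infty)$. Stationarity is a closed condition, because LICQ holds. So $\Gamma\cap\{t\le T\}$ is compact for every $T<1$, by Proposition 3.3(c). It follows that $t\to1$.

Take points of $\Gamma$ with $t_i\to1$. The $\xi_i$ are bounded, so assume that $\xi_i\to\bar\xi$. They are stationary for $V_{\varepsilon_i}$ with $\varepsilon_i\to0$, so $\bar\xi$ is stationary for $V_0$. If $k(\bar\xi)\ne0$, then $\bar x$ is an infeasible stationary point.

If $k(\bar\xi)=0$, then $\bar x\in M\cap B$. Divide the first two equations of (5) by $1+\|\hat u_i\|+\delta_i$ and pass to a convergent subsequence. We obtain

$$\beta\nabla f(\bar x)-D\varphi(\bar x)^T\bar u+2\bar\delta\bar x=0,\qquad \beta+\|\bar u\|+\bar\delta=1,$$

with $\beta,\bar\delta\ge0$ and $\bar\delta(p-\|\bar x\|^2)=0$. The vector $\bar\mu$ is the limit of the divided $\nu_i$. So $\bar\mu\ge0$ and $\bar\mu^Tg(\bar x)=0$. These are the Fritz John conditions.

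(b) The accumulation points of $\xi$ at the end of $\Gamma$ form a nonempty, compact and connected set. Those with $k\ne0$ are critical points of $V_0$. By Lemma 4.6, those with $k=0$ are $\xi$-components of g.c. points with $t=1$. By (O3) and (O2), both kinds form countable sets. A countable connected subset of a Euclidean space is a single point, so $\xi$ converges to some $\bar\xi$.

If $k(\bar\xi)\ne0$, the proof of (a) shows that $\bar x$ is an infeasible stationary point. If $k(\bar\xi)=0$, then $u$ is bounded. Its accumulation points are Lagrange multipliers at $\bar x$, which are unique by (O1). So $\Gamma$ converges to a stationary point with $t=1$, which is of Type 1. Proposition 3.3(b) and the local structure at points of Type 1 complete the proof. $\square$

**Remark 4.9.** The first alternative in (b) cannot be dropped, since $P$ is not assumed to be feasible. It does not occur if $h$ is affine, the $g_j$ are concave and $M\cap B\ne\emptyset$, because the constraint violation is then convex with minimum zero. No convexity of $f$ is needed.

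## 5. CONCLUSIONS

For the embedding of [2], hypothesis (A1) can be removed, and for generic data the irregular points with $0<t<1$ are exactly those of the explicit set $E_*$. This set is empty in the absence of inequalities. When $s\ge1$ and $m\le n$, it is nonempty for an open set of problems.

The proximal embedding has no such exceptional set. For an open and dense set of $C^3$ problems it is regular on $[0,1]$, with finitely many changes of active set and turning points. The path from the starting point then leads, without jumps, to a nondegenerate KKT point of $P^B$ or to an infeasible stationary point.

We do not claim that the KKT point is a local minimizer, and we give no bound on the number of singularities. The numerical behaviour of the embedding remains to be examined.
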